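# A Sharp Logarithmic Threshold for Commitment by Punishment in Time-Inconsistent Mean-Field Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-coordination schemes try to reconcile time consistency with global optimality by fining each decision for its distance from a precommitted plan. This paper determines how large the fine must be in discrete-time mean-field linear-quadratic problems with deterministic coefficients, nonnegative weights independent of the initial time, and a regular Riccati equation. The plan is held at the precommitted optimal feedback, each self pays only her own quadratic fine, of normalized intensity $\mu$, and the selves play the closed-loop equilibrium.

Let the weights on conditional means lie between $a$ and $b$ times the weights on conditional variances, where $0\le a\le1\le b$ and $a<b$. In the worst case over systems of all dimensions, the critical intensity for horizon $N\to\infty$ is $(b-a)\log N/\pi^2$. If $\mu$ exceeds it by a fixed factor, the ratio of the equilibrium cost to the precommitted cost tends to $1$. If $\mu$ falls short by a fixed factor, the ratio stays away from $1$, and it tends to infinity when $a\le1/2$.

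For $0<a<b=1$, the long-horizon worst-case ratio is computed exactly for every fixed $\mu$. It is strictly *increasing* in $\mu$ as long as it is finite. For $1/2<a<8/9$, a large fixed fine turns a bounded ratio into an unbounded one.

## 1 Introduction

Dynamic programming applies when the tail of an optimal plan is optimal for the tail problem. This fails once the cost contains a conditional variance or the square of a conditional mean. The controller then revises her preferences whenever information arrives, and she will want to abandon the plan that was best at the start. A natural remedy is to make abandoning it expensive. We ask how expensive it has to be.

### 1.1 Existing methodologies

#### 1.1.1 Consistent planning

Strotz [15] treats the controller at each date as a separate self and looks for an equilibrium among the selves. There is now a general discrete-time theory [3], and open-loop and closed-loop equilibria of linear-quadratic (LQ) problems are well studied [8, 11, 18]; see [4] for recent work on the infinite horizon. These papers concern existence and characterization. Equilibrium and precommitted costs have been compared in mean-variance portfolio selection [2, 17], and worst-case cost ratios are known for present-biased agents on graphs [9].

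#### 1.1.2 Self-coordination

In the model of Thaler and Shefrin [16], a planner alters the incentives of a sequence of doers. Cui, Li and Shi [5] bring this idea to stochastic control by charging each doer for leaving a planned policy. Ni, Si and Zhang [13] replace the planner with a fictitious precommitted player. In their Nash game, the real player at time $k$ pays $\mu_k(u_k-v_k)^T\Psi_k(u_k-v_k)$, where $v_k$ is her action and $u_k$ is the fictitious one. They characterize the open-loop equilibria, study the effect of the intensity numerically, and leave closed-loop self-coordination for future work.

Neither [5] nor [13] says, uniformly over systems, how much global optimality a given intensity secures.

### 1.2 Closed-loop punishment framework

#### 1.2.1 The framework

Consider the system
$$X_{k+1}=A_kX_k+B_kv_k+\sum_{i=1}^p(C^i_kX_k+D^i_kv_k)w^i_k,\qquad k=0,\dots,N-1,$$
with $X_k\in\mathbb R^n$, $v_k\in\mathbb R^m$ and deterministic matrices. Write $\mathbb E_k$ for expectation given $w_0,\dots,w_{k-1}$. The noise satisfies $\mathbb E_kw_k=0$, and $\delta^{ij}_k=\mathbb E_k[w^i_kw^j_k]$ is deterministic. Controls are adapted and square integrable.

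Put $Z_k=(X_k,v_k)$ for $k<N$, $Z_N=X_N$, and $|z|_M^2=z^TMz$. The cost seen from $X_t=\xi$ is
$$J(t,\xi;v)=\sum_{k=t}^N\Big\{\mathbb E_t|Z_k-\mathbb E_tZ_k|^2_{W_k}+|\mathbb E_tZ_k|^2_{\mathcal W_k}\Big\}.$$
This is Problem (LQ) of [13], with weights independent of the initial time and with cross terms allowed. Let
$$F_k=[A_k\ \ B_k],\qquad F^i_k=[C^i_k\ \ D^i_k],\qquad \mathcal N_k(P)=\sum_{i,j}\delta^{ij}_k(F^i_k)^TPF^j_k .$$
Fix $0\le a\le1\le b$ with $a<b$. The following are assumed throughout.

**(H1)** $W_k\succeq0$ and $aW_k\preceq\mathcal W_k\preceq bW_k$ for all $k$.

**(H2)** The standard Riccati recursion, defined by $U_N=W_N$ and the completion of squares
$$|(\xi,v)|^2_{W_k+\mathcal N_k(U_{k+1})+F_k^TU_{k+1}F_k}=|\xi|^2_{U_k}+|v-K_k\xi|^2_{O_k},\tag{1.1}$$
has $O_k\succ0$ for all $k$.

If all weights are positive definite, both conditions hold for suitable $a$ and $b$.

Fix $X_0=x$, and let $J^*(x)=\min_vJ(0,x;v)$. If $z^*_k=(x^*_k,v^*_k)$ is the mean of an optimal state-control pair, then
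$$u^*_k(\xi)=v^*_k+K_k(\xi-x^*_k)\tag{1.2}$$
is a precommitted optimal feedback; see [7] or Section 4.1.

**Definition 1.1.** Let $\mu\ge0$ and $a+\mu>0$. A sequence $\psi=(\psi_0,\dots,\psi_{N-1})$ of Borel feedback maps of at most linear growth is a *punished equilibrium* if, for every $t$ and $\xi$, the action $\psi_t(\xi)$ minimizes
$$v\ \mapsto\ J\big(t,\xi;(v,\psi_{t+1},\dots,\psi_{N-1})\big)+\mu|v-u^*_t(\xi)|^2_{O_t}.\tag{1.3}$$

The punished equilibrium exists and is unique (Proposition 2.1). Define the *worst-case ratio* $R_N(\mu)$ as the least $r\in[1,\infty]$ such that
$$J(0,x;\psi)\le r\,J^*(x)$$
for every problem of horizon $N$ satisfying (H1) and (H2), in all dimensions, and for every $x$ and every choice of $z^*$.

#### 1.2.2 Motivation

The cost (1.3) is the closed-loop counterpart of the real player's cost in [13], with the fictitious player held at her precommitted optimum. For $\mu=0$ it gives Strotz's solution. For a fixed problem it gives the precommitted solution as $\mu\to\infty$. One would expect the guarantee to improve steadily in between.

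The punishment direction $O_k$ makes $\mu$ independent of units. By (4.2) below, departures from $u^*$ with zero mean raise the initial cost by exactly $\sum_k\mathbb E|v_k-u^*_k(X_k)|^2_{O_k}$. So $\mu$ is the ratio of the fine to the damage done.

### 1.3 Contents and findings

In the worst case, the guarantee does not improve steadily. Theorem 2.2 shows that $R_N(\mu)$ has a sharp threshold at
$$\mu^c_N=\frac{b-a}{\pi^2}\log N .$$
For $0<a<b=1$, Theorem 2.3 gives the exact long-horizon limit below the threshold, and this limit worsens as the fine grows. Proposition 2.5 identifies the cause: if each self also counts the later fines, an intensity independent of $N$ suffices.

The mechanism is as follows. The equilibrium conditions amount to a Cholesky factorization $V^TV=I+O(1/\mu)$, and the restoring force of the fine is governed by $\mu(I+V)/2$. The factor $V$ is nearly orthogonal, but it need not be near $I$. It can turn a vector through an angle of about $(b-a)\log N/(\pi\mu)$. When this angle reaches $\pi$, the restoring force cancels and the selves collectively overshoot.

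The logarithmic norm of triangular truncation is due to Kwapień and Pełczyński [10], and its sharp constant to [1, 12]. Its role in perturbations of Cholesky factors appears in [6]. Our upper bounds combine an equilibrium inequality with a quadratic estimate, as in the smoothness method for the price of anarchy [14]. The versions needed here are proved in Section 4.

**Notation.** $\|\cdot\|$ without a subscript is the operator norm, $\epsilon_k$ is the $k$-th coordinate vector, and $\log$ is the natural logarithm.

## 2 Main results

The proofs are given in Section 4.

**Proposition 2.1.** There is a unique punished equilibrium. It has the form $\psi_k(\xi)=L_k\xi+l_k$, and the gains $L_k$ do not depend on $z^*$.

**Theorem 2.2.** The following statements hold.

i) For every $\varepsilon>0$ there are $C$ and $N_0$, depending only on $a,b,\varepsilon$, such that
$$R_N(\mu)\le1+C/\mu\qquad\text{for all }N\ge N_0\text{ and }\mu\ge(1+\varepsilon)\mu^c_N .$$

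ii) Let $\limsup_N\mu_N/\mu^c_N<1$. If $a>0$, then
$$\liminf_{N\to\infty}R_N(\mu_N)\ge\frac{(a+b)^2}{4ab}>1 .$$
Moreover, $R_N(\mu_N)\to\infty$ if $a\le1/2$, or if $a<8/9$ and $\mu_N\to\infty$.

When variances are weighted at least as heavily as means, the limit below the threshold can be found exactly. For $0<a<1$ and $\mu\in[0,\infty]$, put
$$\sigma=\frac{2\mu+a}{\mu+a}\in[1,2],\qquad q(\kappa)=(1+\kappa)^2-a\Big(1+\frac\kappa\sigma\Big)(1+2\kappa),$$
with $\sigma=2$ for $\mu=\infty$. If $q$ has a positive root, let $\kappa$ be the smallest one and set
$$\rho(a,\mu)=\frac{(1+\kappa)^2}{1+2\kappa}=a\Big(1+\frac\kappa\sigma\Big).\tag{2.1}$$
Otherwise set $\rho(a,\mu)=\infty$.

**Theorem 2.3.** Let $0<a<b=1$.

i) For every $\mu\in[0,\infty)$,
$$\sup_NR_N(\mu)=\lim_{N\to\infty}R_N(\mu)=\rho(a,\mu).$$
If $\mu_N\to\infty$ and $\limsup_N\mu_N/\mu_N^c<1$, then $R_N(\mu_N)\to\rho(a,\infty)$.

ii) The function $\rho(a,\cdot)$ is nondecreasing, and strictly increasing where it is finite. There are three cases:

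- For $a\le1/2$, it is always infinite.
- For $1/2<a<8/9$, it is finite for small $\mu$ and infinite for large $\mu$.
- For $a\ge8/9$, it never exceeds $4/3$.

The next result shows that tuning a subcritical intensity to the system does not avoid the loss.

**Corollary 2.4.** Let $0<a\le1/2$, $0<\varepsilon<1$ and $r<\infty$. For every large $N$ there is a single problem of horizon $N$ such that, for each $\mu\in[0,(1-\varepsilon)\mu^c_N]$, some initial state has $J(0,x;\psi)>rJ^*(x)$.

Finally, we change what each self counts. Put $\gamma=\max\{1-a,\,b-1\}$.

**Proposition 2.5.** Replace the fine in (1.3) by $\mu\sum_{k=t}^{N-1}\mathbb E_t|v_k-u^*_k(X_k)|^2_{O_k}$, and let $1+\mu>2\gamma$. The equilibrium is again unique. For every horizon, its initial cost, all fines included, is at most
$$\Big(1+\frac{\gamma^2}{1+\mu-2\gamma}\Big)J^*(x).$$

**Remark 2.6.** The problems giving the lower bounds have scalar noise and $O_k=I$, so these bounds also hold for the punishment direction $\Psi_k=I$. They persist if $u^*_k$ is replaced by $K_k\xi$ plus arbitrary deterministic offsets. These problems are time-varying, and their state dimension grows with $N$. No lower bound is claimed for a fixed dimension, or for games in which the fictitious player also changes the gain $K_k$.

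## 3 Examples

**Example 3.1.** Let $a=3/4$ and $b=1$. Formula (2.1) gives the following values.

| $\mu$ | $0$ | $0.25$ | $0.5$ | $0.7$ | $\ge0.75$ |
|---|---|---|---|---|---|
| $\sup_NR_N(\mu)$ | $1.125$ | $1.287$ | $1.627$ | $2.972$ | $\infty$ |

Without a fine, no problem in this class loses more than $12.5\%$. With a fine equal to the damage, the loss is unbounded over the class. Likewise, for $a=7/8$ the ratio is $49/48$ at $\mu=0$ and infinite at $\mu=10$.

**Example 3.2.** Consider the mean-variance portfolio problem of [13, Section 3], with positive definite return covariances. It has $a=0$, $b=1$, and an extra term $-\lambda\mathbb E_tX_N$ in the cost. A linear term changes neither the gains nor inequality (4.5) below. The proof of Theorem 2.2 i) therefore gives
$$J(0,x;\psi)\le J^*(x)+\frac C\mu\operatorname{Var}(X^*_N)\qquad\text{for }N\ge N_0,\ \ \mu\ge\frac{(1+\varepsilon)\log N}{\pi^2},$$
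where $X_N^*$ is the precommitted terminal wealth. Optimality under rescaling of the portfolio shows that $\operatorname{Var}(X^*_N)$ equals the precommitted improvement over riskless investment. So the punished investor keeps at least the fraction $1-C/\mu$ of that improvement in every such market.

## 4 Proofs

### 4.1 Proof of Proposition 2.1 and basic identities

A *path from $(t,\xi)$* is a deterministic sequence $z_k=(x_k,v_k)$, $z_N=x_N$, with $x_t=\xi$ and $x_{k+1}=F_kz_k$. For a sequence of matrices $P=(P_k)$, write
$$\|z\|_W^2=\sum_{k=t}^N|z_k|^2_{W_k},\qquad \|z\|^2_{[P]}=\sum_{k=t}^{N-1}|z_k|^2_{\mathcal N_k(P_{k+1})},$$
and define $\|z\|_{\mathcal W}$ in the same way as $\|z\|_W$. The associated bilinear forms carry the same subscripts. Let $e(z)$ be the vector with blocks $e_k=O_k^{1/2}(v_k-K_kx_k)$. Summing (1.1) gives
$$\|z\|_0^2:=\|z\|_W^2+\|z\|^2_{[U]}=|\xi|^2_{U_t}+|e(z)|^2.\tag{4.1}$$

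For any control, $z=\mathbb E_tZ$ is a path. The fluctuation $\tilde Z=Z-z$ satisfies $\tilde Z_t=0$ and, for every symmetric $M$,
$$\mathbb E_t|\tilde X_{k+1}|_M^2=\mathbb E_t|\tilde Z_k|^2_{F_k^TMF_k+\mathcal N_k(M)}+|z_k|^2_{\mathcal N_k(M)} .$$
Taking $M=U_{k+1}$ and summing, we obtain
$$J(t,\xi;v)=\|z\|^2_{\mathcal W}+\|z\|^2_{[U]}+\sum_{k=t}^{N-1}\mathbb E_t|\tilde v_k-K_k\tilde X_k|^2_{O_k}.\tag{4.2}$$
Hence $J^*(x)=\|z^*\|^2_{\mathcal W}+\|z^*\|^2_{[U]}$, where $z^*$ minimizes this nonnegative quadratic form over paths from $(0,x)$. It also follows that (1.2) is optimal.

Suppose now that $v_k=L_kX_k+l_k$ for $k>t$. Define $P_N=W_N$ and
$$|\xi|^2_{P_k}=|(\xi,L_k\xi)|^2_{W_k+\mathcal N_k(P_{k+1})+F_k^TP_{k+1}F_k}.$$
By (1.1) and induction, $S_k:=P_k-U_k\succeq0$. Taking $M=P_{k+1}$ above gives
$$J(t,\xi;v)=\|z\|^2_{\mathcal W}+\|z\|^2_{[P]}=:\|z\|_J^2.\tag{4.3}$$

Since $\|\cdot\|_J^2\ge a\|\cdot\|_0^2$, the function (1.3) is then quadratic in $v$, with quadratic part at least $(a+\mu)|v|^2_{O_t}$. Its minimizer is unique and affine in $\xi$. The gain of this minimizer does not depend on the offsets of $u_t^*$ or of the later rules. Backward induction proves Proposition 2.1. $\square$

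From now on, $L$ denotes the equilibrium gains. They form the equilibrium of the *homogeneous game*, in which the reference is $K_k\xi$. Let $z$ be the path from $(t,\xi)$ with $v_k=L_kx_k$, and define $\Pi_t$ by $|\xi|^2_{\Pi_t}=\|z\|_J^2$. Then
$$|\xi|^2_{P_t}=\|z\|_W^2+\|z\|^2_{[P]},\qquad|\xi|^2_{S_t}=|e(z)|^2+\|z\|^2_{[S]},\qquad aP_t\preceq\Pi_t\preceq bP_t.\tag{4.4}$$

**Reduction to the gains.** At the state $x^*_k$, self $k$ can play $v^*_k$ and pay no fine. By (4.3),
$$J(k,x^*_k;\psi)\le|z^*_k|^2_{\mathcal W_k+\mathcal N_k(P_{k+1})}+J(k+1,x^*_{k+1};\psi).$$
Summing over $k$ yields
$$J(0,x;\psi)\le J^*(x)+\|z^*\|^2_{[S]}.\tag{4.5}$$
To prove $R_N(\mu)\le r$, it therefore suffices to show that $P_k\preceq rU_k$ for all $k$.

**The factorization.** For an arbitrary path, put $f_k=O_k^{1/2}(v_k-L_kx_k)$. In the homogeneous game, the objective of self $k$ is minimal at $f_k=0$. Expanding around this minimum gives
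$$|z_k|^2_{\mathcal W_k+\mathcal N_k(P_{k+1})}+|x_{k+1}|^2_{\Pi_{k+1}}+\mu|e_k|^2=|x_k|^2_{\Pi_k}+\mu|e_k-f_k|^2+|f_k|^2_{\mu I+\Gamma_k}.$$
Here $O_k^{1/2}\Gamma_kO_k^{1/2}$ is the control block of $\mathcal W_k+\mathcal N_k(P_{k+1})+F_k^T\Pi_{k+1}F_k$. With $\Lambda=\operatorname{diag}(2\mu I+\Gamma_k)_{k\ge t}$, every path from $(t,\xi)$ thus satisfies
$$\|z\|_J^2=|\xi|^2_{\Pi_t}+|f|^2_\Lambda-2\mu\,e^Tf.\tag{4.6}$$

Paths from $(t,0)$ are parametrized by $e$. On these paths, define a symmetric $H$ by $\|z\|_J^2=e^THe$, and define $T$ by $f=Te$. The matrix $T$ is block lower triangular with identity diagonal blocks. By (4.6),
$$H=T^T\Lambda T-\mu(T+T^T).\tag{4.7}$$
If $r\ge1$ and $P_k\preceq rU_k$ for all $k>t$, then (1.1), (4.1) and (4.4) give
$$aI\preceq H\preceq brI,\qquad(2\mu+a)I\preceq\Lambda\preceq(2\mu+br)I.\tag{4.8}$$

In Sections 4.2, 4.4 and 4.5 we use the following notation. The paths $z$ and $y$ start from $(t,\xi)$ and use the gains $L$ and $K$, respectively. We put $d=z-y$ and $e=e(z)=e(d)$. Polarizing (4.1) and (4.6), and using $e(y)=0$ and $f(z)=0$, we get
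$$\|y\|_0^2=|\xi|^2_{U_t},\qquad\langle y,d\rangle_0=0,\qquad\|d\|_0=|e|,\qquad\langle z,d\rangle_J=-\mu\,e^TTe.\tag{4.9}$$
Finally, (4.4) and $-\gamma W_k\preceq\mathcal W_k-W_k\preceq\gamma W_k$ imply
$$\begin{aligned}|\xi|^2_{S_t}&\le|e|^2+\|y\|^2_{[S]}+2\langle z,d\rangle_{[S]},\\ |e|^2+\langle z,d\rangle_{[S]}&\le\langle z,d\rangle_J+\gamma\big(\|y\|_W+|e|\big)|e|.\end{aligned}\tag{4.10}$$
These last two inequalities hold for arbitrary gains $L$.

### 4.2 Proof of Theorem 2.2 i)

**Lemma 4.1.** Let $V$ be block lower triangular, with at most $N$ block rows and symmetric positive definite diagonal blocks. Suppose that $(1+\alpha)I\preceq V^TV\preceq(1+\beta)I$, where $0\le\alpha\le\beta\le1$. Then, for every $\eta\ne0$, the angle between $\eta$ and $V\eta$ is at most
$$\frac{(\beta-\alpha)\log N}{2\pi}+2\beta .$$

*Proof.* For a block matrix $B$, let $\mathcal H(B)$ have blocks $\operatorname{sgn}(j-k)B_{jk}$. Put $\theta_l=(2l-1)\pi/N$. For integers $s\ge1$,
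$$\cot(\theta/2)\sin s\theta=1+2\sum_{0<j<s}\cos j\theta+\cos s\theta .$$
Together with the symmetry $\theta\mapsto2\pi-\theta$, this gives
$$\operatorname{sgn}(s)=\frac1{\mathrm iN}\sum_{l=1}^N\cot(\theta_l/2)\,\mathrm e^{\mathrm is\theta_l}\qquad\text{for integers }|s|<N.$$
So $\mathcal H(B)$ is a linear combination of the conjugates of $B$ by the unitary matrices $\operatorname{diag}(\mathrm e^{\mathrm ik\theta_l}I)_k$. As in [12], we obtain
$$\|\mathcal H(B)\|\le\frac{\|B\|}N\sum_l|\cot(\theta_l/2)|\le\frac{4\|B\|}\pi\sum_{l\le N/2}\frac1{2l-1}\le\frac{2\log N+4}\pi\|B\|.\tag{4.11}$$

Let $M=V^TV$. For $s\in[0,1]$, let $V_s$ be the unique block lower triangular matrix with symmetric positive definite diagonal blocks such that $V_s^TV_s=M^s$. It is smooth in $s$, with $V_0=I$ and $V_1=V$.

The matrix $Y=\dot V_sV_s^{-1}$ is block lower triangular, and
$$B:=Y+Y^T=Q^T(\log M)Q,$$
where $Q=M^{s/2}V_s^{-1}$ is orthogonal. Hence $\|B\|\le\beta$, and $B$ is within $(\beta-\alpha)/2$ of a multiple of $I$. Also,
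$$Y=\tfrac12\mathcal H(B)+\tfrac12B+\tfrac12\operatorname{diag}(Y_{kk}-Y_{kk}^T).$$

Let $G$ be the $k$-th diagonal block of $V_s$. Since $\|V_s\|\le\sqrt2$ and $\|V_s^{-1}\|\le1$, we have $I\preceq G\preceq\sqrt2I$. Testing $B_{kk}=\dot GG^{-1}+G^{-1}\dot G$ on eigenvectors of $\dot G$ gives $\|\dot G\|\le\beta$, and so $\|Y_{kk}\|\le\beta$.

Because $\mathcal H(I)=0$, inequality (4.11) now yields
$$\|Y\|\le\frac{(\beta-\alpha)\log N}{2\pi}+2\beta .$$
The unit vector $V_s\eta/|V_s\eta|$ moves with speed at most $\|Y\|$, which proves the lemma. $\square$

We may assume $\varepsilon\le1$. Set
$$\varphi=\frac\pi{1+\varepsilon/2}\in\Big(\frac\pi2,\pi\Big),\qquad\delta=\frac{1+\cos\varphi}4,\qquad r=1+\frac{\gamma^2}{\mu\delta}.$$
Taking $N_0$ large makes $\mu$ large. All implied constants below depend only on $a,b,\varepsilon$. We prove $P_t\preceq rU_t$ by backward induction, starting from $P_N=U_N$.

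Assume the claim for all later times, and put
$$V=\mu^{-1}\Lambda^{1/2}T\Lambda^{1/2}-I .$$
Its diagonal blocks are $I+\Gamma_k/\mu$, and (4.7) becomes
$$V^TV=I+\mu^{-2}\Lambda^{1/2}H\Lambda^{1/2}.$$
By (4.8), Lemma 4.1 applies with $\alpha=2a/\mu$ and $\beta=br(2\mu+br)/\mu^2=2b/\mu+O(\mu^{-2})$. Since $\log N=O(\mu)$, the angle is at most
$$\frac{(b-a)\log N}{\pi\mu}+O(1/\mu)\le\frac\pi{1+\varepsilon}+O(1/\mu)\le\varphi .$$
With $\eta=\Lambda^{-1/2}e$, it follows that
$$e^TTe=\mu\,\eta^T(I+V)\eta\ge\frac{\mu\,(1+\sqrt{1+\beta}\cos\varphi)}{2\mu+br}|e|^2\ge\delta|e|^2 .$$

Thus $\langle z,d\rangle_J\le-\mu\delta|e|^2$ by (4.9). Once $\mu\delta\ge2\gamma$, (4.10) and the induction hypothesis give
$$|\xi|^2_{S_t}\le\|y\|^2_{[S]}+2\gamma\|y\|_W|e|-\mu\delta|e|^2\le(r-1)\big(\|y\|^2_{[U]}+\|y\|^2_W\big)=(r-1)|\xi|^2_{U_t}.$$
This closes the induction. By (4.5), the theorem holds with $C=\gamma^2/\delta$. $\square$

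### 4.3 Proof of Theorem 2.2 ii)

If $a=0$, replace it by a small positive number. This shrinks the class of problems and preserves the hypothesis. So assume $a>0$.

Throughout this subsection, $N\to\infty$ along a sequence on which $\mu_N\to\mu\in[0,\infty]$ and $\limsup\mu_N/\mu^c_N<1$. For $h>0$, write $\sigma_h=(2\mu+h)/(\mu+h)$, with $\sigma_h=2$ if $\mu=\infty$.

**Lemma 4.2.** Fix $h\in(a,b)$. For large $N$ there are an integer $\ell=o(N)$, a real $\ell\times\ell$ lower triangular matrix $T$ with unit diagonal, a number $\Lambda>\mu_N$ and a unit vector $\nu$ with the following properties. The matrix
$$H=\Lambda T^TT-\mu_N(T+T^T)$$
has its spectrum in a fixed compact subset of $(a,b)$, and
$$H\nu=h\nu+o(1),\qquad(H+\mu_NT^T)\nu=\frac h{\sigma_h}\nu+o(1).$$

*Proof.* Let $c\in(0,1]$ and $|\vartheta|<\pi/4$. The function $\arctan$ maps the unit disc onto the strip $|\operatorname{Re}w|<\pi/4$. So we can write $\tan(\vartheta+\mathrm i\pi/c)=\varrho\zeta$ with $0<\varrho<1$ and $|\zeta|=1$. Then
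$$M:=\frac1{1-\varrho^2}=\frac{\cosh(2\pi/c)+\cos2\vartheta}{2\cos2\vartheta}\le\frac{\mathrm e^{2\pi/c}}{\cos2\vartheta}.$$
The function $\phi(w)=\exp(c\arctan(\varrho w))$ has real Taylor coefficients. It satisfies
$$\phi(0)=1,\qquad\phi(\zeta)=\phi(\bar\zeta)=-\mathrm e^{c\vartheta},\qquad|\phi(w)|^{\pm1}\le\mathrm e^{c\pi/4}\quad(|w|\le1).$$
Let $\Sigma$ be the lower shift on $\mathbb R^\ell$, and put $V=\phi(\Sigma)$. This matrix is lower triangular with unit diagonal. Since $V^{\pm1}$ are compressions of multiplication by $\phi^{\pm1}$ on the unit circle,
$$\mathrm e^{-c\pi/2}I\preceq V^TV\preceq\mathrm e^{c\pi/2}I.\tag{4.12}$$

Let $\eta=\ell^{-1/2}(\zeta^{-k})_{k=1}^\ell$ and $\chi(w)=(\phi(w)-\phi(\zeta))/(w-\zeta)$. As $(\Sigma-\zeta I)\eta=-\ell^{-1/2}\epsilon_1$, we have
$$V\eta+\mathrm e^{c\vartheta}\eta=-\ell^{-1/2}\chi(\Sigma)\epsilon_1 .$$
On the closed disc, $|\phi|=O(1)$ and $|\phi'|=O(M)$. Hence $|\chi(w)|=O(\min\{M,|w-\zeta|^{-1}\})$, and Parseval's identity gives $|\chi(\Sigma)\epsilon_1|^2=O(M)$.

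The same argument, with $\bar\zeta$ and the last coordinate, applies to $V^T\eta$. Let $\nu$ be the real or imaginary part of $\eta$, whichever is longer, normalized to length one. Then
$$|V\nu+\mathrm e^{c\vartheta}\nu|+|V^T\nu+\mathrm e^{c\vartheta}\nu|=O\big(\sqrt{M/\ell}\big).\tag{4.13}$$

For a number $\bar h>0$, set $\Lambda=2\mu_N+\bar h$ and $T=(\mu_NI+(\mu_N+\bar h)V)/\Lambda$. Then
$$H=\bar hI+\frac{(\mu_N+\bar h)^2}\Lambda(V^TV-I).$$

*Case $\mu<\infty$.* Take $\bar h=h$, $\vartheta=0$, $\ell=\lceil\sqrt N\rceil$ and a small fixed $c$. By (4.12), the spectrum of $H$ is as close to $h$ as we wish. By (4.13),
$$H\nu=h\nu+o(1),\qquad\mu_NT^T\nu=-\frac{\mu h}{2\mu+h}\nu+o(1),$$
as required.

*Case $\mu=\infty$.* Take $\bar h=(a+b)/2$. Choose $\omega<(b-a)/2$ and $\varepsilon>0$ such that
$$|h-\bar h|<\omega,\qquad\limsup_N\frac{\pi^2\mu_N}{2\omega\log N}<1-2\varepsilon .$$
Set
$$c=\frac{4\omega}{\pi\mu_N},\qquad\vartheta=\frac{\pi(h-\bar h)}{4\omega},\qquad\ell=\lceil N^{1-\varepsilon}\rceil .$$
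Then $M\le N^{1-2\varepsilon}$ for large $N$. The error in (4.13) is therefore $O(N^{-\varepsilon/2})=o(1/\mu_N)$.

By (4.12), the spectrum of $H$ lies within $\omega+o(1)$ of $\bar h$. Since $c\vartheta=(h-\bar h)/\mu_N$, we get $H\nu=h\nu+o(1)$ and
$$\mu_NT^T\nu=\frac{\mu_N}\Lambda\big(\mu_N-(\mu_N+\bar h)\mathrm e^{c\vartheta}\big)\nu+o(1)=-\frac h2\nu+o(1).\qquad\square$$

**Proposition 4.3.** Along the sequence above, $\liminf R_N(\mu_N)\ge(a+b)^2/(4ab)$. If $a<1$, then also $\liminf R_N(\mu_N)\ge\rho(a,\mu)$.

*Proof.* We let dimensions depend on time. They can be made constant by adding unused state coordinates and ineffective controls of unit weight. The noises are independent and scalar, with unit variance.

*Step 1: test problems.* A *test problem* is a problem satisfying (H1) that has a scalar initial state, $U_0=1$, and $K_k=0$, $O_k=I$ for all $k$.

Let $\mathcal R\subset[1,\infty)$ be the set of finite limits of $P_0$, computed at intensity $\mu_N$, along sequences of test problems with horizons $o(N)$. The problem of horizon zero with unit terminal weights shows that $1\in\mathcal R$.

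Precede a test problem by idle steps $X_{k+1}=X_k$ and one step $X_{k+1}=X_kw_k$, so that the horizon becomes $N$. Give these steps ineffective controls and no state cost. Then $J^*(x)=x^2$. By (4.3), the equilibrium cost is at least $x^2$ times the value $P_0$ of the test problem, whatever the offsets of the reference. Hence
$$\liminf R_N(\mu_N)\ge\bar r:=\sup\mathcal R .$$

*Step 2: adding a block.* Let $r\in\mathcal R$ be realized by test problems with $P_0=r_N\to r$. Choose symmetric $2\times2$ matrices $\Theta$ and $G$ with
$$0\preceq\Theta\prec I,\qquad a(I-\Theta)\prec G\prec b(I-\Theta).\tag{4.14}$$
Write
$$G+r\Theta=\begin{pmatrix}h_0&h_1\\h_1&h\end{pmatrix},\qquad\tau=\frac{\sigma_hh_1}h .$$
Then $h>a$, and we assume $h<b$. We claim that
$$r':=|(1,-\tau)|^2_{I+(r-1)\Theta}\in\mathcal R.\tag{4.15}$$

Take $\ell,T,\Lambda,H,\nu$ from Lemma 4.2, and put
$$g=\tau(H+\mu_NT^T)\nu=h_1\nu+o(1),\qquad\Omega=\begin{pmatrix}h_0&g^T\\g&H\end{pmatrix}.$$
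Let $E:\mathbb R^2\to\mathbb R^{1+\ell}$ be the isometry $E(s_1,s_2)=(s_1,s_2\nu)$.

The new problem starts at a scalar $\xi$ and has $\ell$ steps with scalar controls. The first $\ell-1$ steps have zero weights and only store the decisions: $X_{k+1}=Z_k$. Thus $Z_{\ell-1}=(\xi,v)$, where $v\in\mathbb R^\ell$ collects the $\ell$ decisions. At the last step, set
$$W_{\ell-1}=I-E\Theta E^T,\qquad\mathcal W_{\ell-1}=\Omega-r_NE\Theta E^T,\qquad X_\ell=\Theta^{1/2}E^TZ_{\ell-1}\,w_{\ell-1}.$$
The two coordinates of $X_\ell$ start two uncoupled copies of the given test problem. Hence $U_\ell=I$ and $P_\ell=r_NI$.

Split $\mathbb R^{1+\ell}$ into the range of $E$ and its orthogonal complement. Then
$$W_{\ell-1}=(I-\Theta)\oplus I,\qquad\mathcal W_{\ell-1}=G\oplus H'+o(1)$$
in operator norm, where $H'$ is the compression of $H$ to $\nu^\perp$. So (H1) holds for large $N$. Moreover, $W_{\ell-1}+\mathcal N_{\ell-1}(I)=I$, which gives $U_k=I$, $K_k=0$ and $O_k=1$ for $k<\ell$. The new problem is therefore a test problem of horizon $o(N)$.

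Number the new selves $1,\dots,\ell$. The mean of $X_\ell$ is zero, so by (4.3) self $k$ of the homogeneous game minimizes
$$|(\xi,v)|^2_\Omega+\mu_Nv_k^2 .$$
Put $f=T(v+\tau\xi\nu)$. The equation $f_k=0$ determines $v_k$ from $\xi,v_1,\dots,v_{k-1}$. We check that it is the equilibrium rule.

If the later selves follow this rule, a change of $v_k$ moves $v$ along $T^{-1}\epsilon_k$. Half the derivative of the objective of self $k$ is then
$$\epsilon_k^TT^{-T}(Hv+g\xi)+\mu_Nv_k=\epsilon_k^TT^{-T}(H+\mu_NT^T)(v+\tau\xi\nu)=\epsilon_k^T(\Lambda I-\mu_NT^{-T})f .$$
This equals $(\Lambda-\mu_N)f_k$, because $T^{-T}$ is upper triangular with unit diagonal and $f_j=0$ for $j>k$. So self $k$ chooses $f_k=0$.

The outcome is $v=-\tau\xi\nu$. By (4.4), the new value of $P_0$ is $|(1,-\tau)|^2_{I+(r_N-1)\Theta}$, which proves (4.15).

*Step 3: iteration.* There is nothing to prove if $\bar r=\infty$, so assume it is finite. By continuity, $r'\le\bar r$ also holds for $r=\bar r$ and with non-strict inequalities in (4.14), provided $h<b$. Indeed, such a pair $(\Theta,G)$ becomes strictly feasible when mixed with $(0,\frac{a+b}2I)$.

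First take $\Theta=0$, and let $G$ have eigenvalues $a,b$ and corner entry $h=2ab/(a+b)$. Then $h_1^2=(h-a)(b-h)$, so
$$\bar r\ge1+\frac{h_1^2}{h^2}=\frac{(a+b)^2}{4ab}.$$

Next let $a<1$. Take $\Theta$ to be the orthogonal projection onto $(\cos s,\sin s)$, and $G=a(I-\Theta)$. Define $\bar\kappa>0$ by $\bar r=a(1+\bar\kappa/\sigma)$. As $s\to0$, we have $h=a+O(s^2)$ and $\tau=\bar\kappa s+O(s^3)$. Therefore
$$r'=1+\tau^2+(\bar r-1)(\cos s-\tau\sin s)^2=\bar r+q(\bar\kappa)s^2+O(s^4).$$
It follows that $q(\bar\kappa)\le0$. Since $q(0)=1-a>0$, there is a root in $(0,\bar\kappa]$. Hence $\rho(a,\mu)\le\bar r$. $\square$

It remains to see when $\rho$ is infinite. If $a\le1/2$, then $q(\kappa)\ge(1+\kappa)/2>0$ for all $\kappa\ge0$. In general,
$$(1+\kappa)^2-\tfrac89\big(1+\tfrac\kappa2\big)(1+2\kappa)=\tfrac19(1-\kappa)^2,\tag{4.16}$$
and $1+\kappa/\sigma\le(2/\sigma)(1+\kappa/2)$. So $q>0$ on $[0,\infty)$ whenever $\sigma>9a/4$. This includes the case $\mu=\infty$, $a<8/9$.

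Every subsequence of $(\mu_N)$ has a further subsequence converging in $[0,\infty]$. Theorem 2.2 ii) thus follows from Proposition 4.3. $\square$

### 4.4 Proof of Theorem 2.3

*ii).* The number $\sigma$ is strictly increasing in $\mu$, and $q(\kappa)$ is strictly increasing in $\sigma$ for $\kappa>0$. Since $q(0)>0$, the smallest positive root increases strictly as long as it exists. By the first expression in (2.1), so does $\rho$.

We showed above that $\rho=\infty$ if $a\le1/2$ or $\sigma>9a/4$. If $\sigma<2a$, the leading coefficient of $q$ is negative, so $\rho<\infty$. If $a\ge8/9$, then $q(1)\le0$ by (4.16), so $\rho\le4/3$.

*i).* By Proposition 4.3 and monotonicity, it suffices to prove $R_N(\mu)\le\rho$ whenever $\mu<\infty$ and $\rho=\rho(a,\mu)<\infty$. Assume inductively that $P_k\preceq\rho U_k$ for $k>t$.

By (4.7) and (4.8),
$$-2e^TTe\le\frac a{2\mu+a}|e|^2+\frac{2\mu+a}a|Te|^2\le\frac{e^THe}{2\mu+a}+\frac{e^THe+2\mu\,e^TTe}a .$$
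Rearranging gives $-e^TTe\le e^THe/(2\mu+a)$. Since $e^THe=\|d\|_J^2$, (4.9) yields
$$\langle y,d\rangle_J+\sigma^{-1}\|d\|_J^2\le0.\tag{4.17}$$

Introduce the quadratic forms
$$Q_1=\frac{\|\cdot\|_W^2-\|\cdot\|^2_{\mathcal W}}{1-a},\qquad Q_3=\frac{\|\cdot\|^2_{[S]}}{\rho-1},\qquad Q_2=\|\cdot\|_0^2-Q_1-Q_3 .$$
They are nonnegative, because $0\le Q_1\le\|\cdot\|_W^2$ and $0\le Q_3\le\|\cdot\|^2_{[U]}$. With $\omega=(1,1,\rho)$ and $\lambda=(a,1,\rho)$,
$$|\xi|^2_{P_t}=\sum_i\omega_iQ_i(y+d),\qquad\|\cdot\|_J^2=\sum_i\lambda_iQ_i .$$

Put $s=(\sigma+\kappa)/(1+\kappa)$. From $|\xi|^2_{P_t}-\rho|\xi|^2_{U_t}$, subtract $2s$ times the left side of (4.17), and add $2\rho(s-1)\langle y,d\rangle_0=0$. This gives
$$|\xi|^2_{P_t}-\rho|\xi|^2_{U_t}\le-\sum_{i=1}^3\big\{\alpha_iQ_i(y)-2\beta_iQ_i(y,d)+\gamma_iQ_i(d)\big\},$$
where
$$\alpha_i=\rho-\omega_i,\qquad\beta_i=\omega_i-s\lambda_i+\rho(s-1),\qquad\gamma_i=2s\lambda_i/\sigma-\omega_i .$$
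Each brace is nonnegative:

- For $i=1$, (2.1) gives $(\alpha_1,\beta_1,\gamma_1)=(\kappa^2,\kappa,1)/(1+2\kappa)$, a perfect square.
- For $i=2$, we have $\alpha_2=\rho-1\le\kappa$ and $\beta_2=\alpha_2(s-1)$. Since $1\le\sigma\le2$, also $0\le s-1\le1/(1+\kappa)\le\gamma_2$. Hence $\beta_2^2\le\alpha_2\gamma_2$.
- For $i=3$, we have $\alpha_3=\beta_3=0$ and $\gamma_3=\rho\gamma_2>0$.

Thus $P_t\preceq\rho U_t$, and (4.5) completes the proof. $\square$

### 4.5 Proofs of Corollary 2.4 and Proposition 2.5

*Corollary 2.4.* By Theorem 2.2 ii), the infimum of $R_N$ over $[0,(1-\varepsilon)\mu_N^c]$ tends to infinity. So for large $N$, each $\mu$ in this interval has a problem and an initial state with $J(0,x;\psi)>rJ^*(x)$.

The backward induction of Section 4.1 is continuous in $\mu$. Finitely many of these problems therefore cover the interval. Their direct sum, with the initial state supported on a suitable summand, has the required property. $\square$

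*Proposition 2.5.* Suppose the later selves use affine rules. Comparing (4.2) with (4.3) shows that the expected fines caused by fluctuations equal $\mu\|z\|^2_{[S]}$. So self $t$ minimizes
$$\|z\|_J^2+\mu\|z\|^2_{[S]}+\mu\sum_{k=t}^{N-1}|v_k-u^*_k(x_k)|^2_{O_k},\tag{4.18}$$
where $z$ is the mean path. Existence and uniqueness follow as in Proposition 2.1.

The functional (4.18) is a sum of stage costs that are the same for all selves. The equilibrium conditions are therefore its Bellman equations, and the equilibrium mean path minimizes it over all paths.

In the homogeneous game, differentiation in the direction $d$ gives
$$\langle z,d\rangle_J=-\mu\big(|e|^2+\langle z,d\rangle_{[S]}\big).$$
Inserting this in (4.10), we obtain
$$|\xi|^2_{S_t}\le\|y\|^2_{[S]}-|e|^2+\frac{2\gamma}{1+\mu}\big(\|y\|_W+|e|\big)|e|\le\|y\|^2_{[S]}+\theta\|y\|_W^2,\qquad\theta=\frac{\gamma^2}{(1+\mu)(1+\mu-2\gamma)}.$$
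By induction, $S_t\preceq\theta U_t$ for all $t$. The value of (4.18) at $z^*$ is then at most $(1+(1+\mu)\theta)J^*(x)$, and this bounds its minimum. $\square$

## 5 Conclusion

Under (H1) and (H2), one-period fines for leaving the precommitted feedback secure asymptotic global optimality over all systems above the intensity $(b-a)\log N/\pi^2$, and fail to do so below it. For $0<a<b=1$, raising a fixed intensity never improves the long-horizon guarantee and can destroy it. A constant intensity gives a bounded ratio when each self also counts the later fines.

Three cases remain open: a fixed state dimension, weights that depend on the initial time, and the two-sided closed-loop game in which the fictitious player also revises her feedback gain.
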